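# Space-Optimal Locally Private Heavy Hitters via Nested Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a server needs to find heavy hitters under local differential privacy (LDP). For $n$ users, a domain of size $d$, privacy parameter $\varepsilon\le 1$ and failure probability $\beta$, the optimal error has order $\lambda^*=\varepsilon^{-1}\sqrt{n\ln(d/\beta)}$. Wu and Wirth attain it when $\beta$ is at least inverse polynomial in $n$, and Bun, Nelson and Stemmer attain it for every $\beta$. Both bound the server's memory only up to polylogarithmic factors.

We give a non-interactive protocol with one-bit reports that achieves any error $\lambda\ge C\lambda^*$, for every $\beta$ and an absolute constant $C$. For $d\ge n$, its server makes one pass and stores $O((n/\lambda)\log d)+\mathrm{polylog}(d)$ bits. The first term is necessary even without privacy. At the optimal error, the server runs in time $O(n)+\tilde O(\sqrt n)$, and the first term is smaller than the memory of Wu and Wirth's algorithm by a factor of order $\log(n/\beta)\sqrt{\log(d/\beta)}$.

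## 1 Introduction

A service that wants to learn its users' popular words or URLs need not see anyone's data. In the local model, user $u\in[n]$ holds an element $v^{(u)}$ of a domain $\mathcal D$ of size $d\ge2$, and sends the server only a randomized report. Write $f[v]$ for the number of users holding $v$.

**Definition 1.1 ($\varepsilon$-LDP).** A randomizer $\mathcal A$ is $\varepsilon$-LDP if $\Pr[\mathcal A(v)\in T]\le e^\varepsilon\Pr[\mathcal A(v')\in T]$ for all inputs $v,v'$ and all output sets $T$.

**Definition 1.2 (Frequency Oracle).** A frequency oracle (FO) with error $\lambda$ estimates $f[v]$ to within $\lambda$ with probability at least $1-\beta$, for each fixed $v$.

**Definition 1.3 (Succinct Histogram).** A succinct histogram (S-Hist) with error $\lambda$ is a list of $O(n/\lambda)$ pairs $(v,\hat f[v])$. With probability at least $1-\beta$, it must contain every $v$ with $f[v]\ge\lambda$, and all its estimates must be correct to within $\lambda$.

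Throughout, $\varepsilon\le1$ and $\lambda^*\doteq\varepsilon^{-1}\sqrt{n\ln(d/\beta)}$. The main theorem of Wu and Wirth (2022) gives an S-Hist algorithm, **HadaHeavy**, with error
$$O\Big(\varepsilon^{-1}\sqrt{n\ln d\,\big(1+\ln(1/\beta)/\ln n\big)}\Big).$$
**PrivateExpanderSketch** (Bun et al., 2019) has the optimal error $O(\lambda^*)$ for all $\beta$. Each uses $\tilde O(n)$ server time and $\tilde O(\sqrt n)$ server memory.

Without privacy, the algorithm of Misra and Gries (1982) achieves error $\lambda$ in $O((n/\lambda)\log(nd))$ bits, which is just the size of its answer. The private algorithms exceed this for two reasons. They sum noisy reports in many counters of about $\log n$ bits each, and they lower $\beta$ by storing more repetitions.

> **Research Question:** Can a locally private server reach the optimal error in the memory that a non-private server needs for the same error?

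### 1.1 Our Contributions

We show that it can. Our algorithm, **NestHeavy** (Theorem 4.1), has one new component for each of the two overheads.

1. A *nested sketch* sums noisy reports using $O(1)$ bits per counter on average, however the data are ordered. It gives the frequency oracle **NestOracle**.
2. A *multiscale clipping* procedure lowers the failure probability with no additional memory. Estimates over short intervals limit the damage that a failure over a long interval can cause.

| | Algorithm | Server time | Server memory (bits) | Error |
|---|---|---|---|---|
| FO | **NestOracle** | $O(n)$ | $\varepsilon\sqrt{n\ln(1/\beta)}$ | $\varepsilon^{-1}\sqrt{n\ln(1/\beta)}$ |
| FO | HadaOracle (Wu and Wirth) | $\tilde O(n)$ | $\varepsilon\sqrt n\,\ln(1/\beta)\log n$ | $\varepsilon^{-1}\sqrt{n\ln(1/\beta)}$ |
| S-Hist | **NestHeavy** | $O(n)+\tilde O(\sqrt n)$ | $\varepsilon\sqrt n\,\log d/\sqrt{\ln(d/\beta)}$ | $\lambda^*$ |
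| S-Hist | HadaHeavy | $\tilde O(n)$ | $\varepsilon\sqrt n\,\log d\,\ln(n/\beta)$ | $\varepsilon^{-1}\sqrt{n\ln d\,\ln(n/\beta)/\ln n}$ |
| S-Hist | PrivateExpanderSketch | $\tilde O(n)$ | $\tilde O(\sqrt n)$ | $\lambda^*$ |
| S-Hist | Lower bound at optimal error | | $\varepsilon\sqrt n\,\log d/\sqrt{\ln(d/\beta)}$ | $\lambda^*$ |

*Table 1: Comparison for $d\ge n$. Constant factors and additive polylogarithmic memory terms are omitted. The entries for Wu and Wirth count the counters in their algorithms at $\log n$ bits each.*

We improve on HadaHeavy in both error and memory. The error of PrivateExpanderSketch is already optimal, so there our gain is in memory. Unlike HadaHeavy, our fast decoder uses an error-correcting code. We also use the fact that the query put to a user may depend on that user's position in the stream of reports. We do not optimize constants.

## 2 Preliminaries

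### 2.1 The Model

The sequence $v^{(1)},\dots,v^{(n)}$ is arbitrary and is fixed before any coins are tossed. Public coins determine a *query* $Q_u:\mathcal D\to\{\pm1\}$ for each position $u$. Queries never depend on reports, so the protocol is non-interactive. They can be distributed beforehand, or the $u$-th query can be handed to whoever reports $u$-th.

Let $\gamma$ be the power of two in $(\varepsilon/6,\varepsilon/3]$. User $u$ sends $Q_u(v^{(u)})$ with probability $(1+\gamma)/2$, and its negation otherwise. This is $\varepsilon$-LDP, because $(1+\gamma)/(1-\gamma)\le1+3\gamma\le e^\varepsilon$.

The server reads the reports once, in order. Its memory includes the decoding workspace, the output and, unless stated otherwise, all coins that it retains. Time counts operations on $\Theta(\log(nd))$-bit words, including drawing a random integer. The notation $\tilde O$ hides polylogarithmic factors in $n$, $d$ and $1/\beta$, and $\log$ has base two. *Random rounding* moves a number to one of its two neighbouring grid points so as to preserve its mean.

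**Definition 2.1 (Noisy Stream).** A noisy stream over $\mathcal X$ is a sequence of vectors $z_t\in\mathbb R^{\mathcal X}$ with $\|z_t\|_1\le1$. Each $z_t$ accepts one query $Q\in\{\pm1\}^{\mathcal X}$. Using its own independent coins, it answers with an integer of mean $\langle Q,z_t\rangle$ and second moment at most $3$. The stream's *total* is $F=\sum_tz_t$.

Taking a subsequence or appending zero vectors gives another noisy stream. So does applying a matrix $S$ whose columns each have a single nonzero entry $\pm1$, since the query $Q$ to $Sz_t$ is the query $S^\top Q$ to $z_t$.

**Channels.** We assign each position independently to at most one *channel*. A channel's *rate* $q$, a power of two, is the probability that a position is assigned to it. Unassigned positions get a constant query and are ignored.

For a channel of rate $q$, cut *all* positions into consecutive batches of size $b=1/(q\gamma^2)$, and let $z_t$ be the frequency vector of batch $t$ divided by $b$. To ask $z_t$ the query $Q$, give $Q$ to those users of the batch who belong to the channel. Multiply the sum of their reports by $\gamma$ and randomly round it to an integer.

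The result has mean $\langle Q,z_t\rangle$ and variance at most $\gamma^2qb+1/4=5/4$. Thus every channel is a noisy stream with total $f/b$. Different channels are dependent, and we only take union bounds across them.

### 2.2 Hadamard Randomized Response and List Recovery

**Fact 2.2 (HRR; see Wu and Wirth, 2022, Fact 2.1 and its proof).** Using random rows of a Hadamard matrix as queries, the server can estimate all frequencies to within $O(\lambda^*)$ with probability $1-\beta$, in $O(d\log n)$ bits and $O(n+d\log d)$ time.

**Fact 2.3 (Larsen et al., 2016; Bun et al., 2019, Theorem 3.6 of the arXiv version, with list size $P$).** There is a constant $\alpha\in(0,1)$ with the following property. For $L\le h$ and any maps $a_1,\dots,a_L:\{0,1\}^h\to[P]$, there is a code
$$\mathrm{Enc}:\{0,1\}^h\to([P]\times[Z])^L,\qquad Z\le(2^{h/L}P)^{O(1)},$$
in which $\mathrm{Enc}(v)_\ell$ has first component $a_\ell(v)$. The decoder takes $L$ lists, each of $P$ pairs with distinct first components. It returns $O(P)$ strings, including every $v$ for which $\mathrm{Enc}(v)_\ell$ lies in the $\ell$-th list for at least $(1-\alpha)L$ values of $\ell$. Setup (in expectation), encoding and decoding take time $\mathrm{poly}(h,P)$, plus evaluations of the $a_\ell$.

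### 2.3 Lower Bounds

Bun et al. (2019) prove that the order $\lambda^*$ of the error cannot be improved. For memory, we use a variant of the folklore counting bound, proved in Appendix B.

**Proposition 2.4.** Let $d\ge n$, $\sqrt n\le\lambda\le n/6$ and $\beta\le1/10$. Every one-pass S-Hist algorithm with error $\lambda$ needs $\Omega((n/\lambda)\log d)$ bits. This holds even if it sees the raw elements, has free access to all coins, and writes its pairs to a free write-only tape.

## 3 Frequency Oracle

The key result of this section is an oracle whose size in bits has the same order as its error.

**Theorem 3.1 (NestOracle).** Consider a noisy stream of at most $M$ nonnegative vectors over $\mathcal X$, and an integer $1\le R\le M$. There is a one-pass algorithm with non-adaptive queries that, for each fixed $x$, returns an integer $\hat F[x]$ with
$$|\hat F[x]-F[x]|=O(\sqrt{MR})$$
with probability at least $1-2^{-R}$. It stores $O(\sqrt{MR})$ bits and $16R$ universal hash functions on $\mathcal X$. It processes the stream in $O(M)$ time and computes an estimate in $R\cdot\mathrm{polylog}(M|\mathcal X|)$ time.

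Using one channel of rate $1$ and $R=\lceil\log(1/\beta)\rceil$ gives the following.

**Corollary 3.2.** Let $\beta\le1/2$ and $n\ge\varepsilon^{-2}\ln(1/\beta)$. There is an $\varepsilon$-LDP frequency oracle with one-bit reports, error $O(\varepsilon^{-1}\sqrt{n\ln(1/\beta)})$, and memory $O(\varepsilon\sqrt{n\ln(1/\beta)}+\log(nd)\ln(1/\beta))$ bits.

### 3.1 A Nested Sketch

The basic task is to sum $s^2$ noisy vectors of dimension $s$, with error $O(s)$ per coordinate, in $O(s)$ bits. The answer fits in this space once it is rounded to multiples of $s$. Rounding that coarsely after every vector, however, would add too much variance.

We therefore update the coarse counters only sixteen times. Between updates, the data are held in narrower sketches with finer counters, which are maintained recursively. Narrowing causes collisions, and an element that is briefly very frequent makes these costly. We cancel its effect using a guess computed from two other, independent sketches.

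**Parameters.** Let $s\ge s_0$ be a power of two, where $s_0$ is a large constant. Put $D=\lceil3\log\log s\rceil$. Pad the stream with zeros to a length $W_0\in[s^2,2s^2]$ divisible by $48^D$. For a constant $\kappa\ge1$ fixed in Appendix C, set
$$W_i=W_0/48^i,\qquad s_i=s/4^i,\qquad \tau_i=\big\lceil\kappa^4\,3^{i/6}\sqrt{W_{i+1}}\big\rceil .$$
Let $\Delta_i$ be the largest power of two not exceeding $2^{-i}\sqrt{W_i}$. For large $s_0$, we have $s_D\ge4$ and all $\Delta_i\ge1$. Let $\eta_i(y)=\mathrm{sign}(y)\max(|y|-\tau_i,0)$, applied coordinatewise.

**Folds.** Identify $[s_i]$ with the field of that order, written as bit strings. Draw uniformly a nonzero field element $\xi$ and a bit string $w$. The resulting *fold* is the $s_{i+1}\times s_i$ matrix $S$ whose column $x$ has the single nonzero entry $(-1)^{\langle w,x\rangle}$, in the row obtained by deleting the last two bits of $\xi x$.

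Each row has four nonzero entries. Two columns share a row with probability $3/(s_i-1)\le1/s_{i+1}$, and their signs are uncorrelated. Hence, for a fixed vector $r$, the collision error $G=(S^\top S-I)r$ satisfies
$$\mathbb E\,G[x]=0,\qquad \mathbb E\,G[x]^2\le\|r\|_2^2/s_{i+1},\qquad \mathbb E|G[x]|\le\|r\|_1/s_{i+1}.\tag{1}$$

**Algorithm 1: NestSum$(i)$,** on a noisy stream of $W_i$ vectors over $[s_i]$.

If $i=D$, ask each vector a uniformly random row of the Hadamard matrix of order $s_D$. Keep the exact sum of the answers for each row, and return the Hadamard transform of these sums.

If $i<D$, set $Y=0$ and cut the stream into $16$ consecutive pieces of equal length. For each piece, do the following with fresh coins, and finally return $Y$.

1. Cut the piece into runs of $3^{D-i}$ consecutive vectors. Split each run uniformly at random into three equal parts, one for each *group* $g\in\{1,2,3\}$.
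2. Draw independent folds $S_1,S_2,S_3$. Run NestSum$(i+1)$ concurrently on the three groups, with $S_g$ applied to group $g$. Call the results $Y_g$.
3. For each $g$, with $g',g''$ the other two groups, define coordinatewise
$$c_g=\mathrm{Median}\big(0,\ \eta_i(S_{g'}^\top Y_{g'}),\ \eta_i(S_{g''}^\top Y_{g''})\big),\qquad U_g=c_g+S_g^\top(Y_g-S_gc_g).$$
4. Replace $Y$ by $Y+U_1+U_2+U_3$, randomly rounded to multiples of $\Delta_i$.

**NestOracle.** Let $s$ be the least power of two that is at least $\max(s_0,\sqrt{M/R})$. Send each vector independently to one of $16R$ uniformly chosen *rows*. Row $r$ has its own universal hash function $\pi_r:\mathcal X\to[s]$ and runs NestSum$(0)$ on its hashed vectors. A row returns zero if it receives more than $s^2$ vectors or aborts (see Lemma 3.3). The estimate $\hat F[x]$ is $16R$ times the lower median of the rows' outputs at $\pi_r(x)$.

### 3.2 Utility Analysis

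The next lemma is the main step. Its proof is in Appendix C.

**Lemma 3.3.** The output of NestSum$(0)$ satisfies $\mathbb E\,Y=F$ and $\mathbb E(Y[x]-F[x])^2\le C_1^2s^2$ for every $x$, where $C_1$ is a constant. There is an implementation in $O(s)$ bits and $O(s^2)$ time that aborts with probability at most $0.01$, and otherwise computes $Y$. In that case each entry has $O(\log s)$ bits and can be read in $\mathrm{polylog}(s)$ time.

*Proof of Theorem 3.1.* Fix $x$, and let $F_r$ be the total of row $r$ before hashing. At most $R$ rows receive more than $s^2$ vectors. By Lemma A.1, except with probability $e^{-2R}$,
$$\sum_r\big|F_r[x]-F[x]/(16R)\big|\le6\sqrt{MR}.$$
In that case at most $2R$ of the summands exceed $3s$.

Now condition on the assignment to rows, and consider a row with at most $s^2$ vectors. The expected mass colliding with $x$ is at most $s$. So each of the following has probability at most $0.01$: the colliding mass exceeds $100s$; the error of NestSum at $\pi_r(x)$ exceeds $10C_1s$; the row aborts. The rows are conditionally independent. By Hoeffding's inequality, fewer than $4R$ of them suffer one of these events, except with probability $e^{-1.5R}$.

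Therefore at least $9R$ of the $16R$ rows report $F[x]/(16R)\pm O(s)$, and so does the median. The failure probability is at most $e^{-2R}+e^{-1.5R}\le2^{-R}$. The error and the memory are both $O(Rs)=O(\sqrt{MR})$, and the time is $O(Rs^2)=O(M)$. ∎

### 3.3 Comparison With Previous Approaches

The outer layer of NestOracle, including the use of McDiarmid's inequality for the partition, is the framework of Wu and Wirth (2022). Their rows run HRR with exact counters. Ours run NestSum, which removes the factor $\log n$ from the size of a row.

A fold is one row of a Count-Sketch (Charikar et al., 2002). Larsen et al. (2021) showed that a median of three controls its collision variance. Soft thresholding is from Donoho and Johnstone (1994), and rotating the roles of the groups is cross-fitting (Chernozhukov et al., 2018). Random rounding with variable-length codes appears in Alistarh et al. (2017). We combine these tools so that the losses of all $D$ levels are summable. A plain median at each level could introduce bias and lose a constant factor per level.

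## 4 Succinct Histogram

**Theorem 4.1 (NestHeavy).** There is a constant $C$ such that the following holds for all $\varepsilon\in(0,1]$, $\beta\in(0,1)$ and $C\lambda^*\le\lambda\le n$. NestHeavy is a non-interactive $\varepsilon$-LDP S-Hist algorithm with error $\lambda$. Its server makes one pass, takes $O(n)+\tilde O(\varepsilon^2\lambda)$ time, and stores
$$O\big((n/\lambda)\log(nd)\big)+\mathrm{polylog}(d)\quad\text{bits}.$$
Each user sends one bit and needs $\tilde O(1)$ time, memory and public randomness.

If public coins can be reread for free and decoding time is unrestricted, the additive $\mathrm{polylog}(d)$ term can be dropped.

Together with Proposition 2.4, this determines the space complexity.

**Corollary 4.2.** Let $d\ge n$, $\beta\le1/10$ and $C\lambda^*\le\lambda\le n/6$. With free access to public coins, the one-pass space complexity of $\varepsilon$-LDP S-Hist with error $\lambda$ is $\Theta((n/\lambda)\log d)$ bits. At $\lambda=C\lambda^*$, this is $\Theta\big(\varepsilon\sqrt n\,\log d/\sqrt{\ln(d/\beta)}\big)$.

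### 4.1 NestHeavy

Fix an integer $1\le k\le n/\lambda^*$. We aim for error $O(n/k)$ in $O(k\log(nd))$ bits. If $d\le k$, Fact 2.2 suffices, so assume $k<d$. Put $h=\lceil\log d\rceil+3$ and embed $\mathcal D$ in $\{0,1\}^h$.

The next lemma handles one block of the stream, with failure probability inverse polynomial in $d$. Appendix D proves it by running the reduction of Bun et al. (2019) on top of NestOracle.

**Lemma 4.3 (Block Histogram).** Let $h\le M\le2^{3h}$. Suppose two noisy streams, possibly dependent, consist of the same $M$ nonnegative vectors over $\{0,1\}^h$. With non-adaptive queries, one pass produces a nonnegative integer vector $B$ with at most $\sqrt{M/h}$ nonzero entries such that
$$\Pr\big[\|B-F\|_\infty>C_2\sqrt{Mh}\,\big]\le2^{-6h},$$
where $C_2\ge1$ is a constant. The memory is $O(\sqrt{Mh})+\mathrm{poly}(h)$ bits, and the time is $O(M)+\sqrt M\,\mathrm{poly}(h)$. With free public coins and unrestricted time, $O(\sqrt{Mh})$ bits suffice.

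**Scales.** Let $N$ be the power of two in $[k^2h/\gamma^2,\,2k^2h/\gamma^2)$. Since $k\le n/\lambda^*$, we have $N=O(n)$. Cut the positions into $E=\lceil n/N\rceil$ *epochs* of length $N$, padding the last with empty positions.

Halving the epochs $j$ times gives the *blocks of scale $j$*, of length $N_j=N/2^j$. Write $f_I$ for the frequency vector of block $I$. Define
$$\theta_j=\left\lceil\frac{35\,C_2N}{k(j+1)^2}\right\rceil,\qquad K_j=\lceil N_j/\theta_j\rceil,\qquad J=\min\{j:N_j\le\theta_j\}.$$

Each scale $j<J$ has two channels. Their rate $q_j$ is the largest power of two not exceeding $(j+1)^42^{-j}/600$. The rates sum to at most $1$, because $\sum_{j\ge0}(j+1)^42^{-j}=300$.

These channels have batch size $b_j=1/(q_j\gamma^2)$, so a block contains $M_j=N_j/b_j$ batches. Using $h/\gamma^2\le N/k^2$,
$$b_jC_2\sqrt{M_jh}=C_2\sqrt{N_jb_jh}\le\frac{C_2\sqrt{1200}\,N}{k(j+1)^2}\le\theta_j.\tag{2}$$
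For $j<J$, the inequality $N_j>\theta_j$ and (2) give $M_j>h$. As $M_j$ is a power of two, batches align with blocks. Also $M_j\le2k^2h\le2^{3h}$, so Lemma 4.3 applies.

Since $(j+1)^2\le7\cdot2^{j/2}$, the inequality $N_j>\theta_j$ also gives $2^j<k^2$. Consequently, for $j<J$,
$$2^j\le2^{2h},\qquad J\le2h,\qquad \sum_{i<J}\theta_i=O(N/k),\qquad K_j+\sqrt{M_j/h}=O\big(k(j+1)^22^{-j}\big).\tag{3}$$

**Pruning.** For a nonnegative vector, $\mathrm{Prune}_K$ subtracts the $(K+1)$-th largest entry from every entry and replaces negative results by zero. At most $K$ nonzero entries remain.

**Algorithm 2: NestHeavy.** Start with $\hat f=0$. Every block $I$ of scale $J$ has summary $H_I=0$. When a block $I$ of scale $j<J$ ends, first finish its halves $I_1,I_2$, and then do the following.

1. Let $B_I$ be $b_j$ times the output of Lemma 4.3, which has been run on $I$ with fresh coins and the two channels of scale $j$.
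2. Let $A=H_{I_1}+H_{I_2}$. Clip each $B_I[v]$ to the interval $[A[v]-5\theta_j,\,A[v]+5\theta_j]$, and call the result $H'$.
3. Set $H_I=\mathrm{Prune}_{K_j}(H')$. Discard $B_I$, $H_{I_1}$ and $H_{I_2}$.
4. If $I$ is an epoch, set $\hat f\leftarrow\mathrm{Prune}_k(\hat f+H_I)$ and discard $H_I$.

Return the nonzero entries of $\hat f$.

All these vectors are nonnegative. The support of $H'$ lies in the union of the supports of $A$ and $B_I$, so they can all be stored as sparse lists.

### 4.2 Analysis

Say that a block $I$ of scale $j<J$ *fails* if $\|B_I-f_I\|_\infty>\theta_j$. Let $\Xi_I$ be the sum of $\theta_{\mathrm{scale}(I')}$ over all failed blocks $I'\subseteq I$, including $I$ itself.

Pruning can double the $\ell_\infty$ error, which we cannot afford at every scale. We instead track the overshoot plus the undershoot:
$$\omega_I(H)=\max_v\,(H[v]-f_I[v])_++\max_v\,(f_I[v]-H[v])_+.$$

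**Lemma 4.4.** Every block $I$ of scale $j\le J$ satisfies $\omega_I(H_I)\le3\theta_j+14\,\Xi_I$.

*Proof.* We first show that Step 3 increases $\omega_I$ by at most $\theta_j$. Let $H'$ have overshoot $o$ and undershoot $u$, and let $t$ be the amount subtracted. One of the $K_j+1$ largest entries of $H'$ has true frequency at most $N_j/K_j\le\theta_j$, so $t\le o+\theta_j$. After pruning, the overshoot is at most $(o-t)_+$ and the undershoot is at most $u+t$. Their sum is $u+\max(o,t)\le u+o+\theta_j$.

Now use induction downward from $j=J$, where $\omega_I(0)\le N_J\le\theta_J$. For $j<J$, put $X=14(\Xi_{I_1}+\Xi_{I_2})$. The induction hypothesis and $\theta_{j+1}\le\theta_j$ give $\omega_I(A)\le6\theta_j+X$.

Suppose $I$ does not fail. Coordinatewise,
$$\min(B_I,\,A+5\theta_j)\le H'\le\max(B_I,\,A-5\theta_j).$$
So if $A$ has overshoot $o_A$, the overshoot of $H'$ is at most $\max(\theta_j,\,o_A-5\theta_j)$, and likewise for the undershoot. It follows that
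$$\omega_I(H')\le\max\big(2\theta_j,\ \omega_I(A)-4\theta_j\big)\le2\theta_j+X.$$

If $I$ fails, then $\omega_I(H')\le\omega_I(A)+10\theta_j\le16\theta_j+X$. In both cases, adding $\theta_j$ for pruning gives the claim. ∎

*Proof of Theorem 4.1.* Privacy was checked in Section 2.1.

*Error.* Let $x=E+\lceil\log(1/\beta)/h\rceil$. Since $k^2\ln(d/\beta)\le\varepsilon^2n$, we have $x=O(n/N)$.

Blocks of one scale use disjoint positions and fresh coins, so they fail independently. There are at most $E2^{2h}$ of them, and by (2) each fails with probability at most $2^{-6h}$. The probability that at least $x$ of them fail is at most
$$(eE2^{-4h}/x)^x\le2^{-3hx}\le\beta2^{-3h}.$$
There are at most $2h$ scales. So with probability at least $1-\beta$, every scale has fewer than $x$ failures. Then Lemma 4.4 and (3) give
$$\sum_{\text{epochs }I}\omega_I(H_I)\le3E\theta_0+14x\sum_{j<J}\theta_j=O(n/k).$$

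A pruning in Step 4 that subtracts $t$ removes mass at least $(k+1)t$. The total subtracted from any coordinate is therefore at most $\sum_I\|H_I\|_1/k$. Since $K_0\le k$, each epoch has $\|H_I\|_1\le\|f_I\|_1+k\,\omega_I(H_I)$. We conclude that
$$\|\hat f-f\|_\infty\le n/k+2\sum_{\text{epochs }I}\omega_I(H_I)\le C_3\,n/k$$
for a constant $C_3\ge1$, which we take large enough to cover the case $d\le k$ too.

Choose $C=3C_3$ and $k=\lceil2C_3n/\lambda\rceil$. Then $k\le Cn/\lambda\le n/\lambda^*$, as required. The error is at most $\lambda/2$, so the at most $k$ nonzero entries of $\hat f$ include every $v$ with $f[v]\ge\lambda$.

*Memory.* At any moment, scale $j$ holds one instance of Lemma 4.3, at most two summaries and two partial batch sums. By (3), these occupy $O(k(j+1)^22^{-j}\log(nd))+\mathrm{poly}(h)$ bits. The sum over $j<J$ is $O(k\log(nd))+\mathrm{poly}(h)$. The additive term comes only from Lemma 4.3, so the last claim of that lemma gives the last claim of the theorem.

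*Time.* Routing the reports and closing the batches takes $O(n)$ time. Scale $j$ has $E2^j$ blocks, each costing $O(M_j)+\tilde O(k2^{-j})$. The total is $O(n)+\tilde O(Ek)$, and $Ek=O(\varepsilon^2n/k)=O(\varepsilon^2\lambda)$.

Finally, a query is a composition of hash functions, at most one code symbol, $O(\log h)$ folds and a Hadamard row. It has a $\mathrm{poly}(h)$-bit description and is evaluated in $\mathrm{poly}(h)$ time. ∎

### 4.3 Comparison With Previous Approaches

HadaHeavy keeps $\Theta(\log d/\log n)$ oracles, each with $\Theta(\ln(n/\beta))$ rows of $\Theta(\varepsilon\sqrt n)$ counters. PrivateExpanderSketch also keeps exact counters, and its final oracle uses more repetitions as $\beta$ decreases. In NestHeavy, $\beta$ enters only through $k$. Its memory at the optimal error thus *decreases* as $\beta\to0$, in step with the length of the answer.

For $d\ge n$, Bun et al. estimate the listed elements to the finer accuracy $O(\varepsilon^{-1}\sqrt{n\ln(n/\beta)})$. This can be of smaller order than $\lambda^*$ only if $\beta\ge1/d$, and there we can match it. Halve all rates $q_j$, and give a channel of rate $1/2$ to NestOracle with failure probability $\beta/n$. Drop the pairs whose estimate is below $3\lambda/4$, and re-estimate the rest with this oracle. The remaining elements all occur in the data, so a union bound over at most $n$ fixed elements applies. At $\lambda=\Theta(\lambda^*)$, our bounds change only by constant factors.

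## 5 Related Work

**Frequency Oracle.** Bassily and Smith (2015) obtained optimal error with an oracle based on random projections. Bassily et al. (2017) used sketching to reduce the memory to $\tilde O(\sqrt n)$, and Wu and Wirth (2022) removed the resulting loss in error. Canonne and Gentle (2024) study large $\varepsilon$, which we do not treat.

**Succinct Histogram.** Efficient protocols were developed by Hsu et al. (2012), Bassily and Smith (2015) and Bassily et al. (2017), before the two algorithms discussed above. Li et al. (2024) consider LDP heavy hitters with bounded server memory. The error bound of their basic scheme grows linearly with $d$, and their refined schemes let the randomizer depend on the server's state.

Without privacy, Bhattacharyya et al. (2016) determine the bit complexity of heavy hitters. Our pruning step is the merge rule that Agarwal et al. (2013) give for Misra–Gries summaries.

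# Supplementary Material

## A Concentration Inequalities

The first lemma is a weighted form of the partition argument of Wu and Wirth. The second is standard.

**Lemma A.1.** Throw at most $M$ weights from $[0,1]$, with sum $w$, independently and uniformly into $L$ bins. Let $w_\ell$ be the load of bin $\ell$. With probability at least $1-e^{-t}$,
$$\sum_\ell|w_\ell-w/L|\le\sqrt{ML}+\sqrt{2Mt}.$$

*Proof.* Each load has variance at most $M/L$, so the left side has mean at most $\sqrt{ML}$. Moving one weight changes it by at most $2$. Apply McDiarmid's inequality. ∎

**Lemma A.2.** If $X$ is a sum of $t$-wise independent $[0,1]$-valued variables and $\mathbb EX\le1$, then $\Pr[X\ge2t]\le2^{-t}$.

*Proof.* Expand $\mathbb EX^t$ and group the index tuples by their pattern of equalities. There are at most $t^t$ patterns, and a pattern with $r$ distinct indices contributes at most $(\mathbb EX)^r\le1$. Apply Markov's inequality. ∎

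## B Proofs for Section 2

*Proof of Proposition 2.4.* Let $a=\lfloor2\lambda\rfloor+1$ and $r=\lfloor n/(2a)\rfloor$, so that $n/(12\lambda)\le r\le\sqrt n/4$. Fix $v_0\in\mathcal D$, and let $V$ be a uniformly random $r$-subset of the other elements. The first part of the input contains $a$ copies of each element of $V$. The remaining users, at least $n/2$ of them, hold $v_0$.

Call $v\in V$ *early* if a pair $(v,y)$ with $y\le a+\lambda$ is written before the second part is read. That pair would be wrong if all the remaining users held $v$. Hence $v$ is early with probability at most $\beta$. By Markov's inequality, with probability at least $1-3\beta\ge0.7$ the algorithm succeeds and at most half of $V$ is early.

Let $T$ consist of the elements other than $v_0$ that are written after the first part with an estimate above $\lambda$. On the event above, $T\subseteq V$ and $|T|\ge r/2$.

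Fix coins for which this event has probability at least $0.7$ over $V$. Then $T$ is determined by the memory state after the first part. A fixed set of size at least $r/2$ lies in $V$ with probability at most $(r/(d-1))^{r/2}$. So there are at least $0.7\,((d-1)/r)^{r/2}$ states. Since $(d-1)/r\ge2\sqrt d$, the memory is $\Omega(r\log d)$ bits. ∎

## C Proofs for Section 3

We prove Lemma 3.3. Throughout, we use $W_i/s_i^2\le2\cdot3^{-i}$.

### C.1 Mean and Variance

We show by downward induction that, on every noisy stream, NestSum$(i)$ is unbiased and has root-mean-square error at most $\rho_i\sqrt{W_i}$ in each coordinate. Here
$$\rho_D=\sqrt3,\qquad \rho_i=\rho_{i+1}+C_0\kappa^23^{-i/6}.$$
The constant $C_0$, like every implicit constant in this subsection, is independent of $\kappa$. We can therefore fix $\kappa$ so large that $\rho_i\le\kappa^3$ for all $i$.

At depth $D$, the output is $\sum_ty_t\chi_t$, where $\chi_t$ is the Hadamard row asked of $z_t$ and $y_t$ is the answer. The terms are independent. Each has mean $\mathbb E[\chi_t\chi_t^\top]z_t=z_t$ and second moment at most $3$ per coordinate. This proves the base case.

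Let $i<D$ and fix one piece. Abbreviate $W'=W_{i+1}$, $s'=s_{i+1}$, $\tau=\tau_i$ and $\eta=\eta_i$. Each group has exactly $W'$ vectors, so its total $F_g$ satisfies $\|F_g\|_1\le W'$. Define
$$Z_g=S_g^\top(Y_g-S_gF_g).$$
Given the split and the folds, the three vectors $Z_g$ are independent and have mean zero. Moreover $\mathbb EZ_g[x]^2\le\rho_{i+1}^2W'\le\kappa^6W'$.

**Step 1: The groups have similar totals.** Let $\delta_g=F_g-F_1$ for $g=2,3$. Within each run, match the vectors of group $1$ to those of group $g$ uniformly at random. Given the unordered pairs, their orientations are independent fair coins. There are $W'$ pairs, and each difference has norm at most $2$. Hence $\mathbb E\|\delta_g\|_2^2\le4W'$.

**Step 2: The guesses are accurate.** We bound $\mathcal E=\mathbb E\|c_1-F_1\|_2^2$; the other two groups are symmetric. For real numbers $a$ and $z$,
$$|\eta(a+z)-a|\le2\min(|a|,\tau)+|\eta(z)|\le2\min(|a|,\tau)+z^2/\tau.\tag{4}$$
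Indeed, $\eta$ is $1$-Lipschitz, which bounds the left side by $2|a|+|\eta(z)|$. The left side is also at most $\tau+|z|\le2\tau+|\eta(z)|$.

Fix $x$. Put $a_x=F_1[x]$ and $e_g=\eta\big((S_g^\top Y_g)[x]\big)-a_x$ for $g=2,3$. We have
$$S_g^\top Y_g=F_1+Z_g+\delta_g+(S_g^\top S_g-I)F_g.$$
Let $\mu=W'/s'+\kappa^6W'/\tau$. By the Lipschitz property, (1) and (4),
$$\mathbb E\big[\,|e_g|\ \big|\ \text{split}\big]\le \Gamma_x\doteq\mu+|\delta_2[x]|+|\delta_3[x]|+2\min(|a_x|,\tau).$$

Now $c_1[x]-a_x=\mathrm{Median}(-a_x,e_2,e_3)$. A median of three is no larger in magnitude than one of the other two numbers. Therefore
$$(c_1[x]-a_x)^2\le|a_x||e_2|+|a_x||e_3|+|e_2||e_3|.$$
Given the split, $e_2$ and $e_3$ are independent, so the conditional mean of the right side is at most $2|a_x|\Gamma_x+\Gamma_x^2$. Summing over the $4s'$ coordinates,
$$\sum_x|a_x|\Gamma_x\le W'\big(\mu+\|\delta_2\|_2+\|\delta_3\|_2+2\tau\big),$$
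$$\sum_x\Gamma_x^2\le4\big(4s'\mu^2+\|\delta_2\|_2^2+\|\delta_3\|_2^2+4\tau W'\big).$$
Take expectations, using Step 1, $W'\le s'\mu$ and $\tau\ge\sqrt{W'}\ge1$. This gives $\mathcal E=O(s'\mu^2+\tau W')$. By the choice of $\tau$,
$$\frac{\mathcal E}{s'W'}=O\left(\frac{W'}{s'^2}+\frac{\kappa^{12}W'}{\tau^2}+\frac{\tau}{s'}\right)=O\big(\kappa^43^{-i/3}\big).\tag{5}$$

**Step 3: Combining the pieces.** The definition of $U_g$ gives
$$U_g-F_g=Z_g+(S_g^\top S_g-I)(F_g-c_g).$$
The fold $S_g$ is independent of $(F_g,c_g)$. By (1), the last term has mean zero and second moment at most $\mathcal E/s'$ per coordinate. So $U_1+U_2+U_3$ is an unbiased estimate of the piece's total, with root-mean-square error at most $\rho_{i+1}\sqrt{3W'}+3\sqrt{\mathcal E/s'}$.

The sixteen pieces are independent, so summing them multiplies this bound by $4$. The rounding errors have mean zero and total magnitude at most $16\Delta_i$. Since $W_i=48W'$, equation (5) bounds the root-mean-square error of $Y[x]$ by
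$$\rho_{i+1}\sqrt{W_i}+12\sqrt{\mathcal E/s'}+16\cdot2^{-i}\sqrt{W_i}\le\big(\rho_{i+1}+C_0\kappa^23^{-i/6}\big)\sqrt{W_i}.$$
This completes the induction, and we may take $C_1=\sqrt2\,\kappa^3$. The same bound holds after any number of pieces, relative to the total of those pieces.

### C.2 Memory and Time

After any piece, an accumulator $Y$ at depth $i<D$ satisfies
$$\mathbb E\|Y\|_1\le W_i+\kappa^3s_i\sqrt{W_i}\le3\kappa^3s_i\sqrt{W_i}.$$
We abort if $\|Y\|_1$ would exceed $10^4\cdot96^i$ times this last bound. There are $48^i$ calls at depth $i$, each with $16$ pieces. By Markov's inequality, such an abort has probability at most $16\cdot10^{-4}\sum_i2^{-i}<0.005$. We also abort if the absolute values of all answers sum to more than $400W_0$, which has probability below $0.005$.

Store the integers $y=Y[x]/\Delta_i$ in a self-delimiting code that spends $O(\log(2+|y|))$ bits on $y$. Without an abort, their average magnitude is at most $2^{O(i+1)}$. By concavity of the logarithm, $Y$ occupies $O((i+1)s_i)$ bits. A pointer to every $(\log s)$-th entry gives access in $\mathrm{polylog}(s)$ time within the same space.

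At most $3^i$ calls of depth $i$ are stored at once. The counters at depth $D$ have $O(\log s)$ bits. The total memory for accumulators and counters is
$$O\Big(\sum_{i<D}(i+1)(3/4)^is+(3/4)^Ds\log s\Big)=O(s).$$

Each row of a fold has four nonzero entries, which can be located using $\xi^{-1}$. So each $U_g[x]$ is computed from $O(1)$ entries of $Y_1,Y_2,Y_3$. The vectors $c_g$ and $U_g$ are never stored, and the new accumulator is written entry by entry beside the old one.

The nested splits of one top-level run amount to a uniformly random bijection between its $3^D$ vectors and the $3^D$ open calls at depth $D$. Drawing this bijection costs $O(1)$ time per vector. The bijection and all current folds occupy $\mathrm{polylog}(s)$ bits. There are $O(48^D)=\mathrm{polylog}(s)$ calls in total, and each needs $s\cdot\mathrm{polylog}(s)$ further time. The total time is $O(s^2)$. ∎

## D Proofs for Section 4

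*Proof of Lemma 4.3.* The first stream identifies candidates, and the second estimates their frequencies.

**Construction.** Let $L=\lceil h/\log h\rceil$ and $p=h^{-50/\alpha}$. Let $P$ and $m$ be the least powers of two that are at least $90h/(\alpha p)$ and $\sqrt{M/h}$, respectively.

Draw a $(9h+1)$-wise independent *bucket* map $g:\{0,1\}^h\to[m]$. Draw independent universal *name* maps $a_1,\dots,a_L:\{0,1\}^h\to[P]$, and take their code from Fact 2.3. Both $P$ and $Z$ are $\mathrm{poly}(h)$.

Send each vector of the first stream to an independent, uniformly random *band* $\ell\in[L]$. Let $F_\ell$ be the total of band $\ell$. That band applies the map $v\mapsto(g(v),\mathrm{Enc}(v)_\ell)$ and runs NestOracle with parameters
$$R'=\lceil\log(PZ/p)\rceil=O(h/L),\qquad M'=\max\big(R',\lceil5M/(\alpha L)\rceil\big)=O(M/L).$$
A band that receives more than $M'$ vectors returns zeros. The oracle's error bound is at most $\zeta=C'\sqrt{Mh}/L$, for a constant $C'\ge30/\alpha$.

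On the second stream, run NestOracle with parameters $8M$ and $R=8h$. Except with probability $2^{-7h}$, all $2^h$ of its estimates are correct to within $\psi=C''\sqrt{Mh}$, for a constant $C''\ge1$.

Decode one bucket $\iota\in[m]$ at a time. For each band $\ell$ and name $y$, put into the $\ell$-th list the pair $(y,z)$ for which the band's estimate of $(\iota,y,z)$ is largest. Run the decoder. If a returned $v$ has $g(v)=\iota$ and second-stream estimate at least $2\psi$, set $B[v]$ to that estimate. Accept at most $\lfloor M/\psi\rfloor$ elements in total.

**Identification.** Fix $v$ with $F[v]\ge4L\zeta$. We exclude five kinds of bands. For each kind, the probability that more than $\alpha L/5$ bands are excluded is at most $2^{-9h}$.

1. *Bands with more than $M'$ vectors.* There are never more than $\alpha L/5$.

2. *Bands with $F_\ell[v]<3\zeta$.* By Lemma A.1 with $t=9h$, there are at most $6\sqrt{Mh}/\zeta\le\alpha L/5$.

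3. *Bands with $\nu_\ell>90h\zeta/\alpha$*, where
$$\nu_\ell=\sum_{w\ne v:\ g(w)=g(v)}\min(F_\ell[w],\zeta).$$
We have $\sum_\ell\nu_\ell\le L\zeta X$, where $X$ is the sum of $\min(F[w]/(L\zeta),1)$ over the same $w$. Given $g(v)$, the mean of $X$ is at most $M/(mL\zeta)\le1$. By Lemma A.2, $X<18h$ except with probability $2^{-9h}$. This leaves at most $\alpha L/5$ such bands.

4. *Remaining bands in which the elements $w\neq v$ sharing the bucket and the name of $v$ have total mass at least $\zeta$.* Condition on $g$ and the assignment to bands. If these masses sum to at least $\zeta$, they still do after each is truncated at $\zeta$. By Markov's inequality over $a_\ell$, this has probability at most $\nu_\ell/(\zeta P)\le p$, independently across bands. So more than $\alpha L/5$ bands are affected with probability at most $2^Lp^{\alpha L/5}\le2^{-9h}$.

5. *Remaining bands in which one of the $PZ$ estimates for bucket $g(v)$ is off by more than $\zeta$.* Condition also on all name maps. By Theorem 3.1, these events are independent and have probability at most $PZ\,2^{-R'}\le p$. The bound of item 4 applies again.

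In a band that is not excluded, the symbol $(g(v),\mathrm{Enc}(v)_\ell)$ has estimate at least $2\zeta$. Every other symbol with the same bucket and name has estimate below $2\zeta$. Thus $\mathrm{Enc}(v)_\ell$ is listed in at least $(1-\alpha)L$ bands, and the decoder returns $v$.

**Error.** Take a union bound over all $v$ and the second oracle. The total failure probability is at most $2^h\cdot4\cdot2^{-9h}+2^{-7h}\le2^{-6h}$.

Outside this event, every element that passes the final test has $F[v]\ge\psi$, so the limit of $\lfloor M/\psi\rfloor$ rejects none of them. Accepted elements have error at most $\psi$. All other elements have $F[v]<\max(4L\zeta,3\psi)=O(\sqrt{Mh})$.

**Resources.** The $L$ band oracles together occupy $O(\sqrt{Mh})$ bits, and so does the second oracle. The output has at most $\sqrt{M/h}$ entries of $O(h)$ bits each. The hash functions, the lists of one bucket and the decoder need $\mathrm{poly}(h)$ bits. Reading the streams takes $O(M)$ time, and setup and decoding take $m\cdot\mathrm{poly}(h)$ time.

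With unrestricted time, omit the first stream and apply the final test to every $v$. The only storage beyond $O(\sqrt{Mh})$ bits is then for the hash functions of the second oracle, and these can be reread from the public coins. ∎
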